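# QUANTUM HEAVY-TAILED BANDITS: A SHORT PROOF OF THE MINIMAX RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a $K$-armed bandit whose rewards satisfy $\mathbb E|Y_a|^{1+\alpha}\le 1$ and are accessed through quantum oracles. Its minimax regret over $T$ rounds was recently shown to be $K^{2\alpha/(1+\alpha)}T^{(1-\alpha)/(1+\alpha)}$ up to logarithmic factors, with an additional term $K\log(T/K)$ in the lower bound. The existing lower-bound proof uses two hard families, one analyzed by a hybrid argument and the other by the polynomial method and a Remez-type inequality. We obtain the whole lower bound from one family and one change-of-measure inequality. That inequality needs only the norm of a $2\times2$ matrix and the maximum modulus principle. We also derive the matching upper bound directly from amplitude estimation. The same arguments recover the known rates for heavy-tailed linear bandits and improve the dimension dependence for finite action sets.

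## 1 INTRODUCTION

Classical bandit lower bounds rest on a change of measure. A policy that rarely plays an arm cannot tell whether that arm is good, so it also neglects the arm on some instance where it is the best (Lai & Robbins, 1985). Quantum access obstructs this reasoning. A learner can make many coherent queries without observing a reward, so there is no product of reward likelihoods to examine.

Anonymous (2026), which we call the *source paper*, determined the minimax regret of quantum bandits under a bounded $(1+\alpha)$-moment; see also Wu et al. (2026). Its lower bound has two terms with separate proofs. The polynomial term comes from a stopped-query hybrid bound and a reduction to testing. The logarithmic term is imported from Liu et al. (2026), who use a second reduction, a degree bound, and a Remez-type inequality. For bounded variance, Hu et al. (2026) give another proof through trigonometric polynomials.

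We show that the classical argument suffices once it is given a suitable inequality. Suppose that the oracle of arm $a$ is a rotation through the angle $x$, and let $N_a$ count the rounds spent on that arm. Then

$$
\mathbb P_0(N_a\le m)^2\;\le\; e^{2m\tau}\max_{\tau/9\le x\le\tau}\mathbb P_x(N_a\le m)\qquad(m\ge0,\ \tau>0). \tag{1}
$$

The proof consists of letting the angle be complex. Our results are as follows.

- **The full lower bound from one argument.** Inequality (1) gives a regret bound at every scale $\tau$. The choices $\tau=eK/T$ and $\tau=1$ yield the two terms of Theorem 3.1 of the source paper, for all moment parameters and with universal constants.
- **A direct upper bound.** We run elimination with phase lengths $1,2,4,\dots$. This needs no budget test or final exploitation stage, and produces no additive $K\log T$ term. Amplitude estimation is the only quantum result we assume.
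- **Linear bandits.** The source paper's linear-bandit rates follow with little extra work. For finite action sets we obtain a smaller power of the dimension when $\alpha<1$, and this power is optimal when $\alpha\ge1/3$.

Table 1 compares the lower-bound proofs. Appendix A discusses earlier work and the ideas we borrow. Appendices B and C contain complete proofs, and the entire multi-armed lower bound is in Appendix B.1.

**Table 1:** Ingredients of the lower-bound proofs.

| | Source paper with Liu et al. (2026) | Hu et al. (2026) | This paper |
|---|---|---|---|
| Scope | every $\alpha\in(0,1]$ | bounded variance | every $\alpha\in(0,1]$ |
| Hard families | two | one | one |
| Quantum step | hybrid argument and degree bound | degree bound | norm of a rotation |
| Analytic step | Remez-type inequality | approximation theory | maximum modulus principle |
| Passage to regret | two reductions to truncated tests | truncated run and implicit inequality | two cases at an explicit threshold |

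## 2 PROBLEM SETTING

We use the model of the source paper.

### 2.1 Heavy-tailed bandits

The learner knows the horizon $T$ and the parameters $\alpha\in(0,1]$ and $u>0$. Each action $a\in\mathcal A$ has a finitely supported reward $Y_a$ with mean $\mu(a)$, and

$$
|\mu(a)|\le1,\qquad \mathbb E|Y_a|^{1+\alpha}\le u. \tag{2}
$$

A policy that selects $a_1,\dots,a_T$ has regret $\mathsf{Reg}_T=\mathbb E\sum_{t=1}^T(\max_a\mu(a)-\mu(a_t))$. We write $\log$ for the natural logarithm and put

$$
\sigma=u^{1/(1+\alpha)},\qquad \gamma=\frac{2\alpha}{1+\alpha}\in(0,1],\qquad L=\log_2(2T).
$$

By Jensen's inequality $|\mu(a)|\le\sigma$, so each round costs at most $2\sigma$.

**Multi-armed bandits.** Here $\mathcal A=[K]$. Let $\mathsf{Reg}^*_T$ be the infimum over policies of the worst regret over all oracle instances satisfying (2).

**Linear bandits.** Here $\mathcal A$ is a compact subset of the unit ball of $\mathbb R^d$, and $\mu(a)=a^\top\theta^*$ for an unknown $\theta^*$ with $\|\theta^*\|_2\le1$.

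### 2.2 Quantum reward-oracle model

An instance specifies, for each action, a unitary $\mathcal O_a$ with

$$
\mathcal O_a|0\rangle|0\rangle=\sum_y\sqrt{\Pr(Y_a=y)}\,|y\rangle|\phi_{a,y}\rangle,
$$

where the $|\phi_{a,y}\rangle$ are unit vectors. In each round the learner selects an action $a$ classically and applies $\mathcal O_a$, $\mathcal O_a^\dagger$, or neither. It may keep quantum memory and perform arbitrary instance-independent operations between rounds.

For the lower bound we write a $K$-armed policy in the usual purified form, with its randomness and discarded registers kept in memory. It starts from a unit vector $\psi$. Each round begins with one measurement, chosen according to the earlier outcomes, whose outcome names the action and the type of query. A sequence $h$ of $T$ outcomes then has probability $\|\psi_h\|^2$, where

$$
\psi_h=U_TM_T\cdots U_1M_1\psi. \tag{3}
$$

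Here $M_t$ is the measurement operator and $U_t\in\{\mathcal O_{a_t},\mathcal O_{a_t}^\dagger,I\}$ is the query that $h$ prescribes in round $t$. The $M_t$ do not depend on the instance. The operators $M$ of any one measurement satisfy $\sum_M\|Mv\|^2=\|v\|^2$ for every vector $v$.

## 3 QUANTUM HEAVY-TAILED MULTI-ARMED BANDITS

We state the lower bound first and then the policy that attains it up to logarithmic factors.

### 3.1 Minimax lower bound

**Theorem 3.1 (Minimax lower bound).** *Let $\alpha\in(0,1]$, $u>0$, $K\ge2$ and $T\ge3K$. For every $\tau\in[K/T,1]$,*

$$
\mathsf{Reg}^*_T\ \ge\ \frac{\min\{1,\sigma\tau^\gamma\}}{6400}\cdot\frac K\tau\,\log\frac{T\tau}{K}. \tag{4}
$$

*In particular, with $c=1/(12800e)$,*

$$
\mathsf{Reg}^*_T\ \ge\ c\left[T\min\left\{1,\;u^{\frac1{1+\alpha}}\Big(\frac KT\Big)^{\frac{2\alpha}{1+\alpha}}\right\}+\min\left\{1,u^{\frac1{1+\alpha}}\right\}K\log\frac TK\right]. \tag{5}
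$$

**Proof sketch.** One arm pays a small constant and all the others pay zero. Fix a threshold $m$. If every zero arm is likely to be played more than $m$ times, the regret is already large. Otherwise some zero arm is likely to be neglected. By (1), we can rotate its oracle so that it becomes the best arm and is still neglected with probability at least $e^{-2m\tau}/4$. An explicit choice of $m$ gives (4) in both cases. The full proof is in Appendix B.1. □

Inequality (5) is Theorem 3.1 of the source paper. Intermediate scales give slightly more. For $u=1$, take $\tau=e^\lambda K/T$ with $\lambda=\min\{\frac{1+\alpha}{1-\alpha},\log\frac TK\}$. Then (4) gives $\Omega(\lambda K^\gamma T^{1-\gamma})$, which interpolates between the two terms as $\alpha\to1$.

### 3.2 Algorithm and regret bound

All our upper bounds use the same algorithm with different estimation routines.

> **Algorithm 1: Elimination with doubling phase lengths**
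>
> **Input:** an estimation routine and its error coefficient $A$.
>
> Set $\mathcal V=\mathcal A$. For $q=1,2,4,\dots$, until the horizon interrupts:
>
> 1. Spend $q$ rounds on actions in $\mathcal V$ to compute an estimate $\widehat\mu:\mathcal V\to\mathbb R$. Assign unused rounds to any action in $\mathcal V$.
> 2. Keep the actions $a\in\mathcal V$ with $\widehat\mu(a)\ge\max_{\mathcal V}\widehat\mu-2Aq^{-\gamma}$.

For $K$ arms, the routine gives each active arm a budget of $q/K$ queries and runs the estimator of Lemma B.2.

**Theorem 3.2 (Matching upper bound).** *For $\alpha\in(0,1]$, $u>0$ and $T\ge K\ge2$, Algorithm 1 achieves*

$$
\mathsf{Reg}_T=O\Big(u^{\frac1{1+\alpha}}K^{\frac{2\alpha}{1+\alpha}}T^{\frac{1-\alpha}{1+\alpha}}\log^4T\Big),
$$

*with a universal implied constant.*

This is the rate in Theorem 3.2 of the source paper, attained with a different phase schedule and without the additive term.

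## 4 QUANTUM HEAVY-TAILED LINEAR BANDITS

The results of Section 3 do not depend on this section.

### 4.1 Lower bounds

**Theorem 4.1 (Linear-bandit lower bounds).** *Let $d\ge2$ and $T\ge3d$. Bounds (4) and (5), with $K=d$, hold for the minimax regret on the action set $\{e_1,\dots,e_d\}$ and on the compact infinite set $\bigcup_{i=1}^d\{te_i:0\le t\le1\}$.*

Our hard instances have at most two nonzero means, so the vector of means can itself serve as $\theta^*$. Appendix C.1 gives the details.

### 4.2 Algorithms and improved regret bounds

In each phase we express the active actions through $O(d)$ of them, with coefficient vectors of Euclidean norm at most one. For general action sets, these representatives share the budget equally. For finite action sets, we estimate all of them coarsely and then correct the result with finer estimates on smaller random samples.

**Theorem 4.2 (Linear-bandit upper bounds).** *Algorithm 1 achieves the following bounds, where $\widetilde O$ hides universal constants and powers of $L$.*

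1. *If $|\mathcal A|=n$, then $\mathsf{Reg}_T=\widetilde O\big(\sigma\, d^{\max\{\gamma,1/2\}}(\log(2nT))^{\gamma}\,T^{1-\gamma}\big)$.*
2. *If $\mathcal A$ is compact, then $\mathsf{Reg}_T=\widetilde O\big(\sigma\, d^{1/2+\gamma}\,T^{1-\gamma}\big)$.*

**Remark 4.3 (Comparison of exponents).** Part 2 is the source paper's rate. Part 1 lowers its exponent of $d$ from $(1+\gamma)/2$ to $\max\{\gamma,1/2\}$. For $\alpha\ge1/3$ this equals $\gamma$, the exponent in Theorem 4.1. In that range, and for $n$ polynomial in $d$, it closes the finite-action gap noted by Wu et al. (2026, Remark 4.2) up to logarithmic factors.

## 5 CONCLUSION

The polynomial and logarithmic lower bounds for quantum heavy-tailed bandits are one bound evaluated at two scales. It follows from the classical change-of-measure argument, with the maximum modulus principle in place of a likelihood ratio. We have not treated the central-moment model. Our linear-bandit bounds also leave a gap in $d$ for general action sets, and for finite action sets when $\alpha<1/3$.

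## A RELATED WORK

**Quantum bandits.** Wan et al. (2023) introduced the model, and Wu et al. (2023) extended it to heavy tails. Our instances adapt the source paper's rare large rewards, rotation oracles and deterministic reference arm. Liu et al. (2026) showed that an interval of alternatives produces the logarithmic term, in an argument related to the phase-estimation bound of Mande & de Wolf (2023).

The closest proof to ours is that of Hu et al. (2026). They also study $\mathbb P_x(N_a\le m)$ along a path of rotations. Under bounded variance, they already obtain the product of a resolution cost and a confidence cost that (1) expresses. They do so by bounding the degree of this function and applying approximation theory. Our contribution is the short proof of (1) and its use to obtain all of (5) at once.

**Analytic continuation.** The second half of the proof of Lemma B.1 is the midpoint case of Hadamard's three-circles theorem, composed with a Joukowski map. This is a standard device for extrapolating from an interval; see Trefethen (2020) and, for related bounds, Demanet & Townsend (2019).

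**Estimation and elimination.** Lemma B.2 uses the dyadic decomposition of Heinrich (2002) and Montanaro (2015). Its heavy-tailed rate is due to Wu et al. (2023). Phased elimination is standard (see Auer & Ortner, 2010), and its use with $O(d)$ representative actions in this model follows Liu et al. (2026) and the source paper. Lemma C.1 constructs a volumetric spanner (Hazan & Karnin, 2016) by the exchange argument of Bhaskara et al. (2023). Estimator (8) is a form of multilevel Monte Carlo (Giles, 2008). The source paper uses that method inside the scalar estimator of Luo et al. (2026), whereas we apply it across actions.

## B PROOFS FOR MULTI-ARMED BANDITS

### B.1 Minimax lower bound

#### B.1.1 A quantum change of measure

Fix a reward value $B>0$. For $z\in\mathbb C$, let $R_z$ act as

$$
\begin{pmatrix}\cos z&-\sin z\\ \sin z&\cos z\end{pmatrix}
$$

on the span of the reward states $|0\rangle$ and $|B\rangle$, and as the identity elsewhere. For real $x$, the unitary $R_x$ is an oracle that pays $B$ with probability $\sin^2x$ and zero otherwise, and $R_x^\dagger=R_{-x}$. The displayed matrix has orthogonal eigenvectors $(1,\mp i)^\top$ with eigenvalues $e^{\pm iz}$. Hence

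$$
\|R_z\|=\|R_{-z}\|=e^{|\operatorname{Im}z|}. \tag{6}
$$

**Lemma B.1 (Change of measure).** *Fix a policy and the oracles of all arms other than $a$. Let $\mathbb P_x$ denote probability when $\mathcal O_a=R_x$. Then (1) holds for all real $m\ge0$ and $\tau>0$.*

*Proof.* Define $\psi_h(z)$ by substituting $R_z$ for $\mathcal O_a$ and $R_{-z}$ for $\mathcal O_a^\dagger$ in (3). With the inner product conjugate-linear in its first argument, put

$$
f(z)=\sum_{h:\,N_a(h)\le m}\langle\psi_h(\bar z),\psi_h(z)\rangle .
$$

This function is entire, and $f(x)=\mathbb P_x(N_a\le m)$ for real $x$.

Multiply the query in each round spent on arm $a$ by $e^{-|\operatorname{Im}z|}$. By (6), every query is now a contraction. The total squared norm over all outcome sequences starts at one, is preserved by each measurement, and cannot increase under a contraction. Therefore

$$
\sum_h e^{-2N_a(h)|\operatorname{Im}z|}\,\|\psi_h(z)\|^2\le1 .
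$$

The same holds at $\bar z$, so Cauchy–Schwarz gives $|f(z)|\le e^{2m|\operatorname{Im}z|}$.

For $w\ne0$, let

$$
F(w)=f\Big(\frac\tau9\Big(5-2w-\frac2w\Big)\Big),\qquad\text{so that }F(2)=f(0).
$$

When $|w|=1$, the argument of $f$ lies in $[\tau/9,\tau]$. When $|w|=4$, its imaginary part has absolute value at most $\frac\tau9(8-\frac12)<\tau$, so $|F(w)|\le e^{2m\tau}$. The map $w\mapsto4/w$ exchanges these two circles. On both of them, therefore,

$$
|F(w)F(4/w)|\le e^{2m\tau}\max_{\tau/9\le x\le\tau}f(x).
$$

By the maximum modulus principle on the annulus $1\le|w|\le4$, the same bound holds at $w=2$. There the left side is $f(0)^2$. □

#### B.1.2 Proof of Theorem 3.1

**The instances.** Put

$$
g=\min\{1,\sigma\tau^\gamma\},\qquad B=\frac g{2\tau^2},\qquad \eta=\frac g{400}.
$$

Arm 1 has a fixed oracle that always pays $\eta$. In the *null instance*, every other arm has oracle $R_0=I$ and pays zero. In an *alternative*, a single arm $a\ge2$ has oracle $R_x$ instead, where $x\in[\tau/9,\tau]$.

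These instances satisfy (2). For arm 1 this holds because $\eta\le\min\{1,\sigma\}$. For the rotated arm we have $\tau/10\le\sin x\le\tau$, so its mean and moment obey

$$
2\eta\le B\sin^2x\le\frac g2,\qquad B^{1+\alpha}\sin^2x\le g^{1+\alpha}\tau^{-2\alpha}\le u .
$$

In every instance, each suboptimal round costs at least $\eta$.

**The two cases.** Fix a policy and put

$$
s=\frac{T\tau}K\ge1,\qquad m=\frac{\log s}{4\tau}\le\frac{s}{4\tau}\le\frac T2 .
$$

If $\mathbb P_0(N_a>m)\ge1/2$ for every $a\ge2$, then the regret on the null instance is at least

$$
\eta(K-1)\frac m2\ \ge\ \frac{\eta K\log s}{16\tau}.
$$

Otherwise $\mathbb P_0(N_a\le m)>1/2$ for some $a\ge2$. Lemma B.1 gives an alternative with $\mathbb P_x(N_a\le m)\ge e^{-2m\tau}/4=1/(4\sqrt s)$. On that event at least $T/2$ rounds are suboptimal. The regret on this alternative is therefore at least

$$
\frac{\eta T}{8\sqrt s}=\frac{\eta K\sqrt s}{8\tau}\ \ge\ \frac{\eta K\log s}{16\tau}.
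$$

Since $\eta=g/400$, this proves (4).

**The two scales.** As $T\ge3K$, we may take $\tau=eK/T$ and $\tau=1$ in (4). These give the lower bounds

$$
\frac{T}{6400e}\min\{1,\sigma(K/T)^\gamma\}\qquad\text{and}\qquad\frac{\min\{1,\sigma\}}{6400}K\log\frac TK .
$$

Averaging them proves (5). □

### B.2 Upper bound

We use amplitude estimation in the following form (Brassard et al., 2002, Theorem 12). Suppose that a unitary prepares a state in which a designated qubit equals $1$ with probability $p$. For each integer $r\ge1$, using the unitary and its inverse $O(r)$ times, one can compute $\widehat p$ such that

$$
|\widehat p-p|\le\frac{2\pi\sqrt p}{r}+\frac{\pi^2}{r^2} \tag{7}
$$

with probability at least $8/\pi^2$.

This applies to $p=\mathbb E\varphi(Y_a)$ for any known $\varphi:\mathbb R\to[0,1]$. After calling $\mathcal O_a$, rotate a fresh qubit so that it equals $1$ with probability $\varphi(y)$. Controlled oracle calls are unnecessary, since it suffices to control the known reflections in each Grover iterate.

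**Lemma B.2 (Mean estimation).** *There is a universal $C\ge1$ such that the following holds with $\Lambda=C\sigma L^3$. For every real $q\in(0,T]$, at most $q$ queries suffice to estimate $\mu(a)$ within $\Lambda q^{-\gamma}$, with failure probability at most $(2T)^{-3}$.*

*Proof.* Let $Y=Y_a/\sigma$, so that $\mathbb E|Y|^{1+\alpha}\le1$. Put $r=\lfloor q/(C_1L^2)\rfloor$ for a large universal constant $C_1$. If $r=0$, output zero. The error in $\mathbb EY$ is then at most $1\le C_1L^2q^{-\gamma}$.

Otherwise, let $J$ be the least integer with $2^J\ge r^{2/(1+\alpha)}$, so that $J+1\le2L$. Put $I_0=(0,1]$ and $I_j=(2^{j-1},2^j]$ for $j\ge1$, and define

$$
p_j^\pm=2^{-j}\,\mathbb E\big[|Y|\,\mathbf 1\{\pm Y\in I_j\}\big].
$$

The moment bound gives $p_j^\pm\le4\cdot2^{-j(1+\alpha)}$ and

$$
\Big|\mathbb EY-\sum_{j=0}^J2^j(p_j^+-p_j^-)\Big|\le\mathbb E\big[|Y|\,\mathbf 1\{|Y|>2^J\}\big]\le2^{-J\alpha}\le r^{-\gamma}.
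$$

Estimate each $p_j^\pm$ by the median of $O(L)$ runs of amplitude estimation. With probability at least $1-(2T)^{-3}$, all these medians satisfy (7). The cost is $O(rL^2)$, which is at most $q$ when $C_1$ is large enough. Since $2^j\le2r^{2/(1+\alpha)}$, the error in each term $2^jp_j^\pm$ is at most

$$
\frac{4\pi\,2^{j(1-\alpha)/2}}r+\frac{\pi^22^j}{r^2}\le38\,r^{-\gamma}.
$$

The total error is $O(Lr^{-\gamma})=O(L^3q^{-\gamma})$. Multiplying the estimate by $\sigma$ finishes the proof. □

**Lemma B.3 (Elimination).** *Let $A\ge\sigma$. Suppose that in each completed phase of Algorithm 1, conditionally on the past, $\sup_{\mathcal V}|\widehat\mu-\mu|\le Aq^{-\gamma}$ with probability at least $1-1/T$. Then $\mathsf{Reg}_T\le12ALT^{1-\gamma}$.*

*Proof.* The phase of length $q$ starts in round $q$. Thus there are at most $L$ phases, each with $q\le T$. The first phase costs at most $2\sigma$. The event that some estimate fails contributes at most $(L/T)\cdot2\sigma T=2\sigma L$.

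When no estimate fails, an optimal action always survives. Every survivor of the phase of length $q$ then has gap at most $4Aq^{-\gamma}$. The next phase therefore costs at most $2q\cdot4Aq^{-\gamma}\le8AT^{1-\gamma}$. Summing over the phases proves the lemma. □

**Proof of Theorem 3.2.** Apply Lemma B.2 to each active arm with budget $q/K$. By a union bound over $K\le T$ arms, Lemma B.3 applies with $A=\Lambda K^\gamma$. □

## C PROOFS FOR LINEAR BANDITS

### C.1 Lower bounds

**Proof of Theorem 4.1.** Fix $\tau$ and take the instances of Appendix B.1.2 with $K=d$. Identify arm $i$ with $e_i$, and let $\theta^*$ be the vector of means. Then $\|\theta^*\|_2\le\eta+g/2\le1$, which proves (4) for the finite set.

On the infinite set, let $te_i$ pay $t$ times the reward of arm $i$. For $t>0$, its oracle is that of arm $i$ conjugated by a known swap of reward labels: $\eta\leftrightarrow t\eta$ for $i=1$, and $B\leftrightarrow tB$ otherwise. The origin has the identity oracle.

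A round on $te_i$ can thus be simulated by a round on arm $i$. All means are nonnegative, so the simulation does not increase regret, and (4) carries over. On both sets, (5) follows from (4) as before. □

### C.2 Representative actions

Let $D=2^k$ be the least power of two with $D\ge2d$. We may assume that $T\ge D$, since otherwise the trivial bound $2\sigma T\le2\sigma D^\gamma T^{1-\gamma}$ proves Theorem 4.2. In particular, $1\le k\le L$.

**Lemma C.1 (Volumetric spanner).** *Every nonempty compact $\mathcal V\subset\mathbb R^d$ contains points $b_1,\dots,b_D$, possibly repeated, for which there is a linear map $c$ with*

$$
a=\sum_{i=1}^Dc_i(a)b_i,\qquad\|c(a)\|_2\le1\qquad(a\in\mathcal V).
$$

*Proof.* The case $\mathcal V=\{0\}$ is trivial. Otherwise, work in the span of $\mathcal V$ and choose the points to maximize the determinant of $G=\sum_ib_ib_i^\top$. This maximum is positive. Put $c_i(a)=b_i^\top G^{-1}a$. Then $a=\sum_ic_i(a)b_i$ and $\|c(a)\|_2^2=a^\top G^{-1}a$.

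The numbers $b_i^\top G^{-1}b_i$ sum to at most $d$, so one of them is at most $1/2$. For that index, $G'=G-b_ib_i^\top$ satisfies $\det G'\ge\frac12\det G$ and $0\prec G'\preceq G$. By maximality, for every $a\in\mathcal V$,

$$
\det G\ge\det(G'+aa^\top)=(1+a^\top G'^{-1}a)\det G'\ge\tfrac12(1+a^\top G^{-1}a)\det G .
$$

Hence $a^\top G^{-1}a\le1$. □

**Remark C.2 (Computational oracles).** The construction uses no reward queries. It can also be replaced by the design oracle assumed in the source paper. That oracle returns a distribution $\pi$ on at most $c_0d$ points whose second-moment matrix $M$ satisfies $a^\top M^{-1}a\le c_1d$ on $\mathcal V$, working in the span. Taking $\lceil c_1d\,\pi(b)\rceil$ copies of each point $b$ gives $G\succeq c_1dM$, and so the conclusion of the lemma holds with $O(d)$ points. Padding this list to a power of two changes only the constants below. For compact sets our estimate $\widehat\mu$ is linear, so the source paper's linear-optimization oracle suffices for elimination.

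### C.3 Finite action sets

**Proof of Theorem 4.2, part 1.** Fix a phase of length $q$ and apply Lemma C.1 to $\mathcal V$. Let $H$ be the least odd integer with $H\ge8\log(2nT)$, and put $q_0=q/(3kDH)$.

For $i\in[D]$ and $0\le j\le k$, let $X_{i,j}$ be an independent estimate of $\mu(b_i)$ from Lemma B.2 with budget $2^jq_0$. The routine computes an entry of this table only when it first needs it. Each entry uses fresh registers, so in the analysis we may regard the whole table as drawn in advance.

For $j=1,\dots,k$, draw a list $S_j$ of $D2^{-j}$ uniform indices from $[D]$, independently of each other and of the table. Define

$$
Z(a)=\sum_{i=1}^Dc_i(a)X_{i,0}+\sum_{j=1}^k2^j\sum_{i\in S_j}c_i(a)\,(X_{i,j}-X_{i,j-1}). \tag{8}
$$

Computing $Z$ on all of $\mathcal V$ costs at most $(1+\frac32k)Dq_0\le q/H$ queries. Repeat this $H$ times with fresh lists, and let $\widehat\mu(a)$ be the median of the values $Z(a)$.

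The table has $D(k+1)\le T^2$ entries. With probability at least $1-1/(2T)$, they all satisfy $|X_{i,j}-\mu(b_i)|\le\Lambda(2^jq_0)^{-\gamma}$. Condition on such a table, and put

$$
\rho=\Lambda q_0^{-\gamma}\max\{1,D^{1/2-\gamma}\}.
$$

The expectation of (8) telescopes to $\sum_ic_i(a)X_{i,k}$. By Cauchy–Schwarz, this is within $\sqrt D\,\Lambda(Dq_0)^{-\gamma}\le\rho$ of $\mu(a)$. Since $|X_{i,j}-X_{i,j-1}|\le3\Lambda(2^jq_0)^{-\gamma}$, the $j$th random term in (8) has variance at most

$$
4^j\cdot D2^{-j}\cdot\frac{\|c(a)\|_2^2}{D}\cdot9\Lambda^2(2^jq_0)^{-2\gamma}\le9\Lambda^2q_0^{-2\gamma}\,2^{j(1-2\gamma)}\le9\rho^2 .
$$

Thus $\mathbb E(Z(a)-\mu(a))^2\le10k\rho^2$, and $|Z(a)-\mu(a)|\le\sqrt{40k}\,\rho$ with probability at least $3/4$. By Hoeffding's inequality, the median violates this bound with probability at most $e^{-H/8}\le1/(2nT)$. A union bound over the actions shows that Lemma B.3 applies with

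$$
A=\sqrt{40k}\;\Lambda\,(3kH)^\gamma D^{\max\{\gamma,1/2\}}. \qquad\square
$$

### C.4 General action sets

**Proof of Theorem 4.2, part 2.** In a phase of length $q$, apply Lemma C.1 to $\mathcal V$. Let $X_i$ be the estimate of $\mu(b_i)$ from Lemma B.2 with budget $q/D$, and put $\widehat\mu(a)=\sum_ic_i(a)X_i$. This function is linear, so the active sets remain compact.

With probability at least $1-1/T$, all $D$ estimates are accurate. Cauchy–Schwarz then gives

$$
\sup_{a\in\mathcal V}|\widehat\mu(a)-\mu(a)|\le\sqrt D\,\Lambda(q/D)^{-\gamma}.
$$

Hence Lemma B.3 applies with $A=\Lambda D^{1/2+\gamma}$. □
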